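\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P_2(\mathbb R^d)}
\newcommand{\sF}{\mathscr F}
\newcommand{\sH}{\mathscr H}
\newcommand{\sJ}{\mathscr J}
\newcommand{\sL}{\mathscr L}
\newcommand{\sM}{\mathscr M}
\newcommand{\sN}{\mathscr N}
\newcommand{\sT}{\mathscr T}
\newcommand{\one}{\mathbf 1}
\newcommand{\lecx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

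\title{Compactness and Strong Convergence of Proximal Splitting in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a compactness principle for proximal splitting in the Wasserstein space over $\R^d$. We call a functional entropy monotone if it does not increase when a measure is lowered both in the convex order and in Boltzmann entropy. Examples are convex potential and interaction energies, the entropy, and their sums and suprema. Every bounded sequence generated by proximal steps of such functionals is relatively compact for the metric $W_2$, even if the functional and the step size change arbitrarily from step to step.

We apply this to entropy monotone functionals that are proper, lower semicontinuous and convex along generalized geodesics. If their sum has a unique minimizer, the cyclic proximal point algorithm converges to it in $W_2$ for all vanishing, nonsummable step sizes, with no Lipschitz or qualification condition. If they have a common minimizer, products of their proximal mappings with fixed step sizes converge in $W_2$ in every order that uses each mapping infinitely often. Counterexamples show that entropy monotonicity cannot be omitted.
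\end{abstract}

\section{Introduction}
The proximal mapping in the Wasserstein space is the building block of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. The functionals of interest are usually sums, typically of an entropy, a potential and an interaction energy, so it is natural to apply the proximal mappings of the summands one after another. Such splittings were studied on finite time intervals in \cite{CM} and for sampling in \cite{Bernton,DMM,SKL,SR}.

For long times, Naldi and Savar\'e \cite{NS} proved that the proximal point algorithm converges narrowly, and Di Marino, Naldi and Villa \cite{DNV} obtained convergence in $W_p$, $p<2$, for inexact and proximal gradient versions. B\"erd\"ellima and Steidl \cite{BS} introduced quasi $\alpha$-firmly nonexpansive mappings in this setting. They proved narrow convergence of the cyclic proximal point algorithm when the summands have a common minimizer, and when they are Lipschitz continuous and the step sizes are square summable but not summable. Two questions remain. The first is whether the algorithm converges for the splitting into entropy and potential, which satisfies neither assumption. The second is whether it converges in $W_2$. Balls in the Wasserstein space are not compact, since a small mass can carry part of the second moment to infinity, and in infinite dimensional Hilbert spaces strong convergence is known to fail \cite{Baillon,Guler,Hundal,KM}.

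In this paper, we answer both questions for a class of functionals that we call entropy monotone. It contains the Boltzmann entropy, convex potential and interaction energies and, for $d\ge2$, all real-valued continuous geodesically convex functionals. Our main result, Theorem~\ref{th:compact}, says that proximal steps of such functionals cannot move second moment to infinity as long as the iterates stay bounded. It comes with an explicit tail estimate and requires no convexity, no minimizer and no relation between the functionals or step sizes of different steps. The closest result known to us is \cite[Theorem 2.11]{BDL}, where compactness of trajectories gives $W_2$-convergence for flows of cocoercive vector fields. That setting does not include diffusion.

As a consequence, splitting methods for entropy monotone functionals that are proper, lower semicontinuous and convex along generalized geodesics behave much as in finite dimensions. If the set of minimizers of the sum is nonempty and bounded, the cyclic proximal point algorithm approaches it in $W_2$ whenever $\tau_k\to0$ and $\sum_k\tau_k=\infty$. If there is a common minimizer, proximal mappings with fixed step sizes may be applied in any order in which none is abandoned. We obtain no rates of convergence, and porous medium energies and density constraints are not covered. Some restriction on the functionals is unavoidable: strong convergence fails for a Lipschitz functional on the line, and in every dimension if the Boltzmann entropy is replaced by certain R\'enyi entropies.

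Section~\ref{sec:prelim} collects the facts we use, and Section~\ref{sec:monotone} introduces entropy monotone functionals. The compactness theorem is proved in Section~\ref{sec:compact}. It is applied to products in arbitrary order in Section~\ref{sec:products} and to the cyclic proximal point algorithm in Section~\ref{sec:cppa}. The counterexamples are given in Section~\ref{sec:counter}.

\section{Preliminaries}\label{sec:prelim}
Our general reference is \cite{AGS}. Let $\PP$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the metric
\[
W_2(\mu,\nu)\coloneqq\min\big\{(\E|X-Y|^2)^{1/2}:\ \law(X)=\mu,\ \law(Y)=\nu\big\}.
\]
A pair $(X,Y)$ attaining the minimum is called \emph{optimal}, and its law is an optimal plan. Optimality means that $\E[X\cdot Y]$ is maximal, so it is preserved when $X$ or $Y$ is multiplied by a positive number. Unless we say ``narrowly'', all topological notions refer to $W_2$. We write $D_t\mu\coloneqq(t\Id)_\#\mu$ for dilations and
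\[
\|\mu\|\coloneqq W_2(\mu,\delta_0),\qquad \Theta_\varrho(\mu)\coloneqq\int_{|x|>\varrho}|x|^2\,d\mu(x).
\]

\begin{lemma}[{\cite[Propositions 7.1.3, 7.1.5, Lemma 7.2.1]{AGS}}]\label{l:basic}
\leavevmode
\begin{enumerate}[(i)]
\item A set $\mathcal K\subseteq\PP$ is relatively compact if and only if $\sup_{\mu\in\mathcal K}\Theta_\varrho(\mu)\to0$ as $\varrho\to\infty$.
\item Limits of optimal plans are optimal.
\item Let $(Y,Y')$ be optimal. Then $\law(Y+Y',Y)$ is the only optimal plan between its marginals, and $Y$ is a function of $Y+Y'$. The same holds for $Y'$.
\end{enumerate}
\end{lemma}

Part (iii) is the uniqueness of optimal plans from the midpoint of a geodesic, here the one from $\law(2Y)$ to $\law(2Y')$.

A functional $\sF:\PP\to(-\infty,+\infty]$ is \emph{convex along generalized geodesics} if for all $\beta,\mu,\nu\in\PP$ there are random vectors $Z,X,Y$ with these laws such that $(Z,X)$ and $(Z,Y)$ are optimal and
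\begin{equation}\label{eq:convex}
\sF\big(\law((1-t)X+tY)\big)\le(1-t)\sF(\mu)+t\sF(\nu)\quad\text{for all }t\in(0,1).
\end{equation}
As in \cite[Definition 2.9]{DNV}, the base $\beta$ is arbitrary, because in a splitting method the input of a step need not lie in the domain of the functional. Let $\Gamma$ denote the class of proper, lower semicontinuous (lsc) functionals with this property.

Every $\sF\in\Gamma$ is bounded below near a point of its domain. By convexity along geodesics it follows that
\begin{equation}\label{eq:lower}
\sF(\mu)\ge-C(1+\|\mu\|)\quad\text{for all }\mu\in\PP.
\end{equation}
For $\tau>0$, the \emph{proximal mapping}
\begin{equation}\label{eq:prox}
\sJ_\tau(\mu)\coloneqq\argmin_{\nu\in\PP}\Big\{\sF(\nu)+\frac1{2\tau}W_2^2(\nu,\mu)\Big\}
\end{equation}
is then well defined, and for all $\mu,\nu\in\PP$,
\begin{equation}\label{eq:evi}
W_2^2(\sJ_\tau(\mu),\nu)+W_2^2(\sJ_\tau(\mu),\mu)\le W_2^2(\mu,\nu)+2\tau\big(\sF(\nu)-\sF(\sJ_\tau(\mu))\big),
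\end{equation}
see \cite[Theorem 4.1.2]{AGS} and, for arbitrary inputs, the proof of \cite[Theorem 2.13]{DNV}.

\section{Entropy monotone functionals}\label{sec:monotone}
The \emph{Boltzmann entropy} is $\sH(\mu)\coloneqq\int\rho\log\rho\,dx$ if $\mu=\rho\,dx$, and $\sH(\mu)\coloneqq+\infty$ otherwise. It belongs to $\Gamma$, see \cite[\S9.3]{AGS} and \cite[Section 2]{DNV}. We write $\nu\lecx\mu$ for the \emph{convex order}, which means that there are $X,Y$ with $\law(X)=\mu$, $\law(Y)=\nu$ and $\E[X\mid Y]=Y$. We combine both notions by setting
\[
\nu\preceq\mu\quad:\Longleftrightarrow\quad\nu\lecx\mu\ \text{ and }\ \sH(\nu)\le\sH(\mu).
\]
A functional $\sF$ is \emph{entropy monotone} if $\nu\preceq\mu$ implies $\sF(\nu)\le\sF(\mu)$. It is \emph{totally convex} if \eqref{eq:convex} holds for every pair $(X,Y)$ with laws $\mu$ and $\nu$.

\begin{proposition}\label{p:examples}
The following functionals are entropy monotone:
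\begin{enumerate}[(i)]
\item the entropy $\sH$;
\item every lsc, totally convex functional;
\item for $d\ge2$, every continuous, geodesically convex functional $\PP\to\R$;
\item sums, suprema and nondecreasing functions of entropy monotone functionals.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (i) and (iv) are clear. For (ii), let $\E[X\mid Y]=Y$, and let $X_1,X_2,\dots$ be conditionally independent copies of $X$ given $Y$. Then $(X_1+\dots+X_n)/n\to Y$ in $L^2$. Total convexity and lower semicontinuity give $\sF(\law(Y))\le\sF(\law(X))$. Finally, the functionals in (iii) are totally convex by a theorem of Cavagnari, Savar\'e and Sodini \cite[Section 9]{CSS}.
\end{proof}

For any proper, lsc, convex $V:\R^d\to(-\infty,+\infty]$, the potential energy $\int V\,d\mu$ and the interaction energy $\iint V(x-y)\,d\mu\,d\mu$ are lsc and totally convex. Hence they are entropy monotone, and so is the relative entropy with respect to a log-concave density.

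We will use only one property of the proximal steps of these functionals. Call $\mu^+$ an \emph{entropic step from $\mu$} if
\begin{equation}\label{eq:step}
W_2(\nu,\mu)\ge W_2(\mu^+,\mu)\quad\text{for all }\nu\preceq\mu^+.
\end{equation}
If $\sF$ is proper and entropy monotone, convex or not, then every minimizer in \eqref{eq:prox} is an entropic step from $\mu$. Condition \eqref{eq:step} involves neither $\sF$ nor $\tau$. It is invariant under dilations, since $\sH(D_t\mu)=\sH(\mu)-d\log t$.

\section{Compactness of proximal iterations}\label{sec:compact}
\subsection{A maximum principle}
We measure the tail of $\mu$ by the distance from a random point to the nearer of two other random points. A contraction decreases this distance. Diffusion also decreases it on average when the first point is far away, because it spreads the other two. To make this precise, let
\[
s(r,r')\coloneqq-\log(e^{-r}+e^{-r'}),\qquad p(z)\coloneqq\frac1{1+e^z}.
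\]
Then $\min\{r,r'\}-1\le s(r,r')\le\min\{r,r'\}$, the partial derivatives of $s$ are $p(r-r')$ and $1-p(r-r')$, and $-\frac14\le p'<0$. Let $\psi\in C^2(\R)$ vanish on $(-\infty,0]$ and satisfy $\psi''(t)=2\min\{t,1\}$ for $t>0$. Thus $\psi$ is convex, $0\le\psi'(t)\le2t_+$ and $(t-1)_+^2\le\psi(t)\le t_+^2$. For independent $X_1,X_2,X_3$ with law $\mu$ and $R\ge1$, we define
\[
\sL_R(\mu)\coloneqq\E\,\psi\big(s(|X_1-X_2|,|X_1-X_3|)-R\big),\qquad \ell_R(\mu)\coloneqq-\partial_R\sL_R(\mu)\ge0.
\]

\begin{proposition}\label{p:max}
There is a constant $K\ge44$, depending only on $d$, with the following property. Let $\mu^+$ be an entropic step from $\mu$, let $\|\mu\|,\|\mu^+\|\le1$ and $R\ge1$. If $\ell_R(\mu^+)\ge KR^{-5/3}$, then $\sL_R(\mu^+)\le\sL_R(\mu)$.
\end{proposition}

As in the flow interchange method \cite{MMS}, we perturb $\mu^+$ in a direction derived from the auxiliary functional. Since $\sL_R$ is not convex, its gradient would leave an error of order $W_2^2(\mu,\mu^+)$. We avoid this error by letting the direction depend on the optimal transport to $\mu$.

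\begin{proof}
Let $(X,Z)$ be an optimal pair with laws $\mu^+$ and $\mu$. The constants $c,C>0$ below depend only on $d$.

\emph{Step 1: The direction.} Let $V$ be a square integrable random vector, which will be $Z$ or an approximation of $Z$. Take independent copies $(X_i,V_i)$, $i=1,2,3$, of $(X,V)$. For $j=2,3$, put
\[
r_j\coloneqq|X_1-X_j|,\quad \underline r\coloneqq\min\{r_2,r_3\},\quad A\coloneqq\{s(r_2,r_3)>R\},\quad a\coloneqq\psi'(s(r_2,r_3)-R).
\]
Note that $\E a=\ell_R(\mu^+)$. On $A$ we have $\underline r>R$, and there we define
\begin{gather*}
e_j\coloneqq\frac{X_1-X_j}{r_j},\qquad u_j\coloneqq e_j\cdot(V_1-V_j),\qquad z_t\coloneqq(1-t)(r_2-r_3)+t(u_2-u_3),\\
p_2\coloneqq\int_0^1p(z_t)\,dt,\qquad p_3\coloneqq1-p_2,\qquad
\Xi_1\coloneqq a(p_2e_2+p_3e_3),\qquad\Xi_j\coloneqq-ap_je_j.
\end{gather*}
Outside $A$, all $\Xi_i$ are zero. From $|X_2-X_3|^2=(r_2-r_3)^2+r_2r_3|e_2-e_3|^2$ and the bound on $\psi'$ we get
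\begin{equation}\label{eq:elementary}
|e_2-e_3|\le|X_2-X_3|/\underline r,\qquad0\le a\le2\underline r.
\end{equation}
Our direction is $\xi_V\coloneqq\sum_{i=1}^3f_i(X,V)$, where $f_i(x,v)\coloneqq\E[\Xi_i\mid(X_i,V_i)=(x,v)]$.

Consider $V=Z$. On $A$ we have $|Z_1-Z_j|\ge u_j$. Since $s$ is increasing in both arguments and $\psi$ is convex and nondecreasing,
\begin{align*}
&\psi\big(s(|Z_1-Z_2|,|Z_1-Z_3|)-R\big)-\psi\big(s(r_2,r_3)-R\big)\\
&\qquad\ge a\big(s(u_2,u_3)-s(r_2,r_3)\big)=a\sum_{j=2}^3p_j(u_j-r_j)=\sum_{i=1}^3\Xi_i\cdot(Z_i-X_i).
\end{align*}
Outside $A$ the first line is nonnegative and the last sum is zero. Taking expectations gives $\sL_R(\mu)-\sL_R(\mu^+)\ge\E[\xi_Z\cdot(Z-X)]$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E[\xi_V\cdot(Z-X)]\ge0
\end{equation}
for $V=Z$.

\emph{Step 2: The convex order.} Let $k_j$ be the conditional expectation of $ap_j/r_j$ given $(X_1,V_1)$ and $(X_j,V_j)$, regarded as a function of these two pairs. By \eqref{eq:elementary}, $0\le k_j\le2$. With an independent copy $\omega'=(X',V')$ of $\omega=(X,V)$, we have
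\[
\xi_V=\E\big[w(\omega,\omega')(X-X')\mid\omega\big],\qquad w(\omega,\omega')\coloneqq\sum_{j=2}^3\big(k_j(\omega,\omega')+k_j(\omega',\omega)\big)\in[0,8].
\]
For $0<t\le1/8$, let $X^*$ equal $X'$ with conditional probability $tw(\omega,\omega')$, and $X$ otherwise. Since $w$ is symmetric, $\law(X^*)=\mu^+$. Moreover, $\E[X^*\mid\omega]=X-t\xi_V$. Hence
\[
\nu_t\coloneqq\law(X-t\xi_V)\lecx\mu^+.
\]
Suppose that also
\begin{equation}\label{eq:entropy-goal}
\sH(\nu_t)\le\sH(\mu^+)\quad\text{for all small }t>0.
\end{equation}
Then \eqref{eq:step} yields $\E|X-t\xi_V-Z|^2\ge\E|X-Z|^2$, and \eqref{eq:goal} follows as $t\to0$. This finishes the proof if $\sH(\mu^+)=+\infty$.

Otherwise $\mu^+$ has a density, and by Brenier's theorem $Z=\nabla\Phi(X)$ for an lsc convex function $\Phi$. The gradients of the Moreau envelopes of $\Phi$ are Lipschitz and monotone. They are dominated by $|\nabla\Phi|$ and converge to $\nabla\Phi$, $\mu^+$-almost everywhere. Mollifying them, we find smooth, Lipschitz, monotone maps $T_n$ with $T_n(X)\to Z$ in $L^2$. Since $|\Xi_i|\le a\in L^2$, dominated convergence gives $\xi_{T_n(X)}\to\xi_Z$ in $L^2$. It remains to prove \eqref{eq:entropy-goal} for $V=T(X)$, where $T$ is smooth, Lipschitz and monotone and $\E|V|^2\le4$.

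\emph{Step 3: The variation of the entropy.} Now each $\Xi_i$ is a $C^1$ function of $(X_1,X_2,X_3)$. We denote derivatives in $X_i$ by $\nabla_i$ and $\dv_i$. On $A$, the quantities $\nabla_ia$, $a\nabla_ie_j$ and $\nabla_ip_2$ are bounded, the last one because $T$ is Lipschitz. Writing $\Xi_1=ae_3+ap_2(e_2-e_3)$ and using \eqref{eq:elementary}, we obtain
\[
|\nabla_i\Xi_i|\le C_T(1+|X_{i'}-X_{i''}|),\qquad\{i,i',i''\}=\{1,2,3\},
\]
with a constant $C_T$ depending on $T$. The right-hand side is integrable and does not involve $X_i$. Hence $\xi_V=\xi(X)$ for a $C^1$ map $\xi$ with bounded derivative. For small $t$, the map $\Id-t\xi$ is a diffeomorphism, and
\begin{equation}\label{eq:variation}
\sH(\nu_t)-\sH(\mu^+)=-\E\log\det(I-t\nabla\xi(X))=t\,\E\sum_{i=1}^3\dv_i\Xi_i+O(t^2).
\end{equation}

We estimate the divergences on $A$; elsewhere they vanish. Moving $X_2$ in the direction $-e_2$ leaves $e_2$, $r_3$ and $u_3$ unchanged. It increases $r_2$ at rate $1$ and $u_2$ at rate $e_2\cdot\nabla T(X_2)e_2\ge0$. Since $p'<0$ and $\psi''\le2$, this gives
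\[
\dv_2\Xi_2\le2+(d-1)\frac{ap_2}{r_2}-aq\le2d-aq,\qquad q\coloneqq\int_0^1(1-t)|p'(z_t)|\,dt.
\]
In the same way, $\dv_3\Xi_3\le2d$. With $v\coloneqq e_2-e_3$, we further have $\dv_1\Xi_1\le2d+a\,v\cdot\nabla_1p_2$ and
\[
v\cdot\nabla_1z_t\ge(1-t)|v|^2+t\,v\cdot\nabla T(X_1)v-t|v|\sum_{j=2}^3\frac{|V_1-V_j|}{r_j}.
\]
The first two terms on the right are nonnegative. By \eqref{eq:elementary} it follows that
\[
\dv_1\Xi_1\le2d+\frac{|X_2-X_3|}R\sum_{j=2}^3|V_1-V_j|.
\]
Let $\{j,j'\}=\{2,3\}$. The event $A$ is contained in $\{\max\{|X_1|,|X_{j'}|\}>R/2\}$, which is independent of $X_j$ and has probability at most $8R^{-2}$. Therefore
\begin{equation}\label{eq:rare}
\E\big[\one_A|X_j|^n\big]\le8R^{-2}\quad\text{for }n=0,1,2.
\end{equation}
Together with the Cauchy--Schwarz inequality, these estimates yield
\begin{equation}\label{eq:divergence}
\E\sum_{i=1}^3\dv_i\Xi_i\le CR^{-2}-\E[aq].
\end{equation}

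\emph{Step 4: The negative term dominates.} The event
\[
B\coloneqq\{|X_2|,|X_3|\le2,\ |V_2|,|V_3|\le4\}
\]
has probability at least $1/4$ and is independent of $X_1$. Put $a_0\coloneqq\psi'(|X_1|-R)$. Since $s(r_2,r_3)\le|X_1|+|X_2|$, we have $a\le a_0+2|X_2|\one_A$. On $B$ we have $s(r_2,r_3)\ge|X_1|-3$, hence $a\ge a_0-6\cdot\one_{\{|X_1|>R\}}$. By \eqref{eq:rare} and the assumption on $\ell_R(\mu^+)$,
\begin{equation}\label{eq:bulk}
\E[a\one_B]\ge\tfrac14\big(\ell_R(\mu^+)-22R^{-2}\big)\ge\tfrac18KR^{-5/3}.
\end{equation}
On $A\cap B$ we have $|z_0|\le4$, so $|z_t|\le5$ for $t\le1/(2+2|z_1|)$. Moreover, $z_1=v\cdot V_1-e_2\cdot V_2+e_3\cdot V_3$. Thus, on $A\cap B$,
\[
\frac1q\le C(1+|z_1|)\le C\Big(1+\frac{|V_1|}{\underline r}\Big),\qquad
\frac a{q^2}\le C\Big(\underline r+\frac{|V_1|^2}{\underline r}\Big)\le C\,\frac{\underline r^2+|V_1|^2}R.
\]
H\"older's inequality now gives
\[
\E[a\one_B]\le\big(\E[aq]\big)^{2/3}\big(\E[aq^{-2}\one_{A\cap B}]\big)^{1/3}\le CR^{-1/3}\big(\E[aq]\big)^{2/3}.
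\]
With \eqref{eq:bulk} we conclude that $\E[aq]\ge cK^{3/2}R^{-2}$. If $K$ is large enough in terms of $d$, the right-hand side of \eqref{eq:divergence} is negative. Then \eqref{eq:variation} implies \eqref{eq:entropy-goal}.
\end{proof}

\subsection{The tail estimate}
We call a finite or infinite sequence $(\mu_n)_{n\ge0}$ in $\PP$ \emph{admissible} if each $\mu_{n+1}$ is
\begin{enumerate}[(a)]
\item an entropic step from $\mu_n$, or
\item the push-forward of $\mu_n$ by a nonexpansive map $\R^d\to\R^d$, or
\item the convolution $\mu_n*\gamma_t$ with the centered Gaussian $\gamma_t$ of covariance $2tI$, $t>0$.
\end{enumerate}
The type of the step, the map and the parameter $t$ may depend on $n$. The next theorem can be viewed as a dynamical relative of Borell's lemma \cite{Borell}, which bounds the tails of a log-concave measure in terms of its bulk.

\begin{thm}\label{th:compact}
There is a constant $c_d$, depending only on $d$, such that every admissible sequence with $\sup_n\|\mu_n\|\le M$, $M>0$, satisfies
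\begin{equation}\label{eq:tail}
\Theta_\varrho(\mu_n)\le64\Big(\Theta_\lambda(\mu_0)+M^2(\lambda/\varrho)^{2/3}\Big)\quad\text{for all }n,\ \lambda\ge c_dM,\ \varrho>0.
\end{equation}
In particular, every bounded admissible sequence is relatively compact in $(\PP,W_2)$.
\end{thm}

\begin{proof}
Dilations preserve admissibility, so we may assume $M=1$. Put $c_d\coloneqq K^{3/2}$, $R_0\coloneqq2\lambda$ and
\[
b(R)\coloneqq2(R_0/R)^{2/3},\qquad\mathscr S(\mu)\coloneqq\sup_{R\ge R_0}\big(\sL_R(\mu)-b(R)\big).
\]
Both $\sL_R(\mu)$ and $b(R)$ tend to zero as $R\to\infty$, so $\mathscr S\ge0$. We claim that $\mathscr S(\mu_{n+1})\le\mathscr S(\mu_n)$.

In case (a), we may assume $\mathscr S(\mu_{n+1})>0$. Since $\sL_{R_0}(\mu_{n+1})\le2=b(R_0)$, the supremum is attained at some $R>R_0$. At this point,
\[
\ell_R(\mu_{n+1})=-b'(R)=\tfrac43R_0^{2/3}R^{-5/3}\ge KR^{-5/3}.
\]
Proposition~\ref{p:max} gives $\sL_R(\mu_{n+1})\le\sL_R(\mu_n)$, and the claim follows. In case (b), no distance increases, so $\sL_R(\mu_{n+1})\le\sL_R(\mu_n)$ for all $R$.

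For case (c), let $\sJ_\tau$ be the proximal mapping of $\sH$, and let $(X,Z)$ be optimal with laws $\sJ_\tau(\mu)$ and $\mu$. Comparing $\sJ_\tau(\mu)$ with its dilations in \eqref{eq:prox} gives $\E[X\cdot(X-Z)]=d\tau$, hence $\|\sJ_\tau(\mu)\|^2\le\|\mu\|^2+2d\tau$. For $j\le k$ we therefore have
\[
\|\sJ_{t/k}^j(\mu_n)\|^2\le\|\mu_n\|^2+2dt=\|\mu_{n+1}\|^2\le1,
\]
and case (a) shows that $\mathscr S(\sJ_{t/k}^k(\mu_n))\le\mathscr S(\mu_n)$. As $k\to\infty$, these measures converge to $\mu_n*\gamma_t$, see \cite{JKO} and \cite[\S11.2]{AGS}. The claim follows because $\mathscr S$ is a supremum of continuous functionals.

We have shown that $\sL_R(\mu_n)\le\sL_{R_0}(\mu_0)+b(R)$ for $R\ge R_0$. It remains to compare $\sL$ with $\Theta$. Since $|X_1-X_2|\le2\max\{|X_1|,|X_2|\}$, we have $\sL_{R_0}(\mu_0)\le8\Theta_\lambda(\mu_0)$. Restricting to the event $|X_2|,|X_3|\le2$ and using $R\ge4$, we get
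\[
\sL_R(\mu_n)\ge\frac9{16}\int(|x|-R-4)_+^2\,d\mu_n(x)\ge\frac18\Theta_{4R}(\mu_n).
\]
With $R=\varrho/4$, this proves \eqref{eq:tail} for $\varrho\ge8\lambda$. For smaller $\varrho$, its right-hand side exceeds $1$. Finally, letting first $\varrho\to\infty$ and then $\lambda\to\infty$, we obtain relative compactness from Lemma~\ref{l:basic}(i).
\end{proof}

\section{Products of quasi $\alpha$-firmly nonexpansive mappings}\label{sec:products}
Following \cite{BS}, a mapping $\sT:\PP\to\PP$ with $\Fix\sT\ne\emptyset$ is \emph{quasi $\alpha$-firmly nonexpansive}, $\alpha\in(0,1)$, if
\begin{equation}\label{eq:firm}
W_2^2(\sT(\mu),\nu)\le W_2^2(\mu,\nu)-\frac{1-\alpha}\alpha W_2^2(\mu,\sT(\mu))\quad\text{for all }\mu\in\PP,\ \nu\in\Fix\sT.
\end{equation}
If $\sF\in\Gamma$ has a minimizer, then \eqref{eq:evi} shows that $\Fix\sJ_\tau=\argmin\sF$ and that $\sJ_\tau$ satisfies \eqref{eq:firm} with $\alpha=1/2$. Cyclic products of proximal mappings with a common fixed point converge narrowly by \cite[Theorem 6.1]{BS}.

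The study of products in arbitrary order goes back to Amemiya and Ando \cite{AA}. In Hilbert spaces such products can diverge in norm already for three orthogonal projections \cite{KM}. In our setting, Theorem~\ref{th:compact} makes the classical argument for compact orbits \cite{Bruck,EKN} available.

\begin{thm}\label{th:products}
Let $\sT_1,\dots,\sT_N$ be quasi $\alpha$-firmly nonexpansive with a common fixed point. Suppose that each $\sT_i$ is a proximal mapping of an entropy monotone $\sF_i\in\Gamma$ or the push-forward by a nonexpansive map of $\R^d$. Let $(i_n)_{n\ge0}$ take each value in $\{1,\dots,N\}$ infinitely often. Then, for every $\mu_0\in\PP$, the iterates $\mu_{n+1}=\sT_{i_n}(\mu_n)$ converge in $W_2$ to a common fixed point.
\end{thm}

\begin{proof}
By \eqref{eq:firm}, the distance to each common fixed point is nonincreasing and $W_2(\mu_n,\mu_{n+1})\to0$. The sequence is bounded and admissible, so by Theorem~\ref{th:compact} a subsequence $\mu_{n_k}$ converges to some $\mu$. It suffices to show that $I\coloneqq\{i:\sT_i(\mu)=\mu\}$ contains every index.

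Suppose not, and let $m_k\ge n_k$ be minimal with $i_{m_k}\notin I$. Passing to a subsequence, we may assume that $i_{m_k}=i$ is constant. All steps from $n_k$ to $m_k$ fix $\mu$, so $W_2(\mu_{m_k},\mu)\le W_2(\mu_{n_k},\mu)$. Hence both $\mu_{m_k}$ and $\sT_i(\mu_{m_k})$ converge to $\mu$. If $\sT_i$ is a push-forward, continuity gives $\sT_i(\mu)=\mu$. If it is a proximal mapping, \eqref{eq:evi} and lower semicontinuity give $\sF_i(\mu)\le\sF_i(\nu)$ for all $\nu$. In both cases $i\in I$, a contradiction.
\end{proof}

\section{Cyclic proximal point algorithm}\label{sec:cppa}
We now drop the assumption of a common minimizer. Let $\sF_1,\dots,\sF_N\in\Gamma$ have a proper sum $\sF\coloneqq\sum_i\sF_i$, and suppose that
\[
S\coloneqq\argmin\sF\ne\emptyset,\qquad\sF_*\coloneqq\min\sF.
\]
Denote the proximal mappings of $\sF_i$ by $\sJ_{i,\tau}$. Given $\mu_0\in\PP$, step sizes $\tau_k>0$ and arbitrary permutations $\pi_k$ of $\{1,\dots,N\}$, we consider
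\begin{equation}\label{eq:cppa}
\mu_{kN+j}\coloneqq\sJ_{\pi_k(j),\tau_k}(\mu_{kN+j-1}),\qquad j=1,\dots,N,\quad k=0,1,2,\dots.
\end{equation}
In Hilbert spaces, weak ergodic convergence of this method is due to Passty \cite{Passty}. Convergence of the iterates under Lipschitz-type conditions was proved in $\R^d$ by Bertsekas \cite{Bertsekas}, in locally compact Hadamard spaces by Ba\v c\'ak \cite{Bacak}, and in the narrow topology of $\PP$ in \cite[Theorem 6.2]{BS}.

\begin{thm}\label{th:cppa}
Let $\sF_1,\dots,\sF_N\in\Gamma$ be entropy monotone, with a proper sum and $S\ne\emptyset$. Let $\tau_k\to0$ and $\sum_k\tau_k=\infty$, and let $(\mu_n)$ be given by \eqref{eq:cppa}.
\begin{enumerate}[(i)]
\item If $S$ is bounded, then $(\mu_n)$ is relatively compact and $\inf_{\nu\in S}W_2(\mu_n,\nu)\to0$. In particular, if the minimizer is unique, the iterates converge to it in $W_2$.
\item Suppose instead that $\sum_k\tau_k^2<\infty$ and that, for some $L\ge0$,
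\begin{equation}\label{eq:qual}
\sum_{i=1}^N\sF_i(\nu_i)\ge\sF_*-L\max_{i,j}W_2(\nu_i,\nu_j)\quad\text{for all }\nu_1,\dots,\nu_N\in\PP.
\end{equation}
Then the iterates converge in $W_2$ to an element of $S$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:qual} holds, for instance, if there is a common minimizer, or if all summands but one are real-valued and Lipschitz continuous.

\begin{proof}
Let $\nu_{k,i}$ be the iterate of cycle $k$ produced by $\sJ_{i,\tau_k}$, and put
\[
\Delta_k\coloneqq\sum_{j=1}^NW_2^2(\mu_{kN+j},\mu_{kN+j-1}),\qquad g_k\coloneqq\sum_{i=1}^N\sF_i(\nu_{k,i})-\sF_*+\frac{\Delta_k}{2\tau_k}.
\]
Summing \eqref{eq:evi} over one cycle gives
\begin{equation}\label{eq:cycle}
W_2^2(\mu_{(k+1)N},\nu)\le W_2^2(\mu_{kN},\nu)-2\tau_kg_k\quad\text{for all }\nu\in S.
\end{equation}
Fix $\nu\in S$. In what follows, $C$ is independent of $k$ and $n$. By \eqref{eq:evi} and \eqref{eq:lower}, we have $W_2^2(\mu_{n+1},\nu)\le W_2^2(\mu_n,\nu)+C(1+W_2(\mu_{n+1},\nu))$, and therefore
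\begin{equation}\label{eq:onestep}
W_2(\mu_{n+1},\nu)\le W_2(\mu_n,\nu)+C.
\end{equation}

\emph{Step 1: If $S$ is bounded, so are the iterates.} Suppose not. By \eqref{eq:onestep}, there are infinitely many $k$ for which
\[
M_k\coloneqq W_2(\mu_{(k+1)N},\nu)=\max_{j\le k+1}W_2(\mu_{jN},\nu),
\]
and $M_k\to\infty$ along them. We consider only these $k$. Then $g_k\le0$ by \eqref{eq:cycle}, and for large $k$ we have $\|\mu_n\|\le2M_k$ for all $n\le(k+1)N$. With \eqref{eq:lower}, it follows that
\begin{equation}\label{eq:record}
\sum_{i=1}^N\sF_i(\nu_{k,i})\le\sF_*,\qquad\Delta_k\le CM_k.
\end{equation}
Fix any $r>0$ and put $t_k\coloneqq r/M_k$. We apply \eqref{eq:tail} to $\mu_0,\dots,\mu_{(k+1)N}$ with $M=2M_k$ and $\lambda=c_dM$. After dilation, this gives
\[
\Theta_\varrho(D_{t_k}\nu_{k,i})\le64\big(t_k^2\|\mu_0\|^2+4r^2(2c_dr/\varrho)^{2/3}\big).
\]
Since $t_k\to0$, the dilated measures form a relatively compact set. Moreover, $t_k^2\Delta_k\to0$ by \eqref{eq:record}. Along a subsequence, $D_{t_k}\nu_{k,i}$ therefore converges to a measure $\sigma$ that does not depend on $i$ and satisfies $\|\sigma\|=r$.

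Choose an optimal pair $(Y,Y')$ with laws $\nu$ and $\sigma$, and let $\beta\coloneqq\law(Y+Y')$. For fixed $i$, convexity of $\sF_i$ with base $\beta$ provides $Z_k,Y_k,X_k$ with laws $\beta,\nu,\nu_{k,i}$ such that $(Z_k,Y_k)$ and $(Z_k,X_k)$ are optimal and
\begin{equation}\label{eq:recession}
\sF_i\big(\law((1-t_k)Y_k+t_kX_k)\big)\le(1-t_k)\sF_i(\nu)+t_k\sF_i(\nu_{k,i}).
\end{equation}
The laws of $(Z_k,Y_k,t_kX_k)$ are relatively compact in $\mathcal P_2(\R^{3d})$. By Lemma~\ref{l:basic}(ii) and (iii), their only possible limit is $\law(Y+Y',Y,Y')$. Hence the measure on the left of \eqref{eq:recession} converges to $\beta$. Summing over $i$ and using \eqref{eq:record} and lower semicontinuity, we find $\sF(\beta)\le\sF_*$. Thus $\beta\in S$ and $\|\beta\|\ge r-\|\nu\|$. Since $r$ was arbitrary, $S$ is unbounded, a contradiction.

\emph{Step 2: Consequences of boundedness.} Whenever $(\mu_n)$ is bounded, it is relatively compact by Theorem~\ref{th:compact}, and \eqref{eq:lower} gives
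\begin{equation}\label{eq:g-lower}
g_k\ge\frac{\Delta_k}{2\tau_k}-C.
\end{equation}
Consider a subsequence with $\limsup g_k\le0$. Along it, $\Delta_k\to0$ by \eqref{eq:g-lower}, so every cluster point of $\mu_{kN}$ is a simultaneous cluster point of all $\nu_{k,i}$. By lower semicontinuity, it belongs to $S$.

\emph{Step 3: Proof of (i).} Let $\phi_k\coloneqq\inf_{\nu\in S}W_2^2(\mu_{kN},\nu)$, so that $\phi_{k+1}\le\phi_k-2\tau_kg_k$. Fix $\varepsilon>0$. By Steps 1 and 2, there is $c>0$ such that $g_k\ge c$ for all large $k$ with $\phi_k\ge\varepsilon$. Since $\sum_k\tau_k=\infty$, we must have $\phi_k<\varepsilon$ infinitely often. For large $k$, \eqref{eq:g-lower} also gives $\phi_{k+1}\le\max\{\phi_k,\varepsilon+2C\tau_k\}$. Hence $\phi_k\le2\varepsilon$ eventually, and so $\phi_k\to0$. Finally, $\Delta_k\le\phi_k+2C\tau_k\to0$, which takes care of the iterates inside the cycles.

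\emph{Step 4: Proof of (ii).} By \eqref{eq:qual},
\[
g_k\ge\frac{\Delta_k}{2\tau_k}-L\sqrt{N\Delta_k}\ge-\frac12NL^2\tau_k.
\]
Since $\sum_k\tau_k^2<\infty$, \eqref{eq:cycle} shows that $W_2(\mu_{kN},\nu)$ converges for every $\nu\in S$. By \eqref{eq:onestep}, the iterates are bounded. The partial sums of $\sum_k\tau_kg_k$ are bounded above, so $\liminf g_k\le0$. By Step 2, $(\mu_{kN})$ has a cluster point $\mu\in S$, and hence converges to $\mu$. As in Step 3, $\Delta_k\to0$.
\end{proof}

Part (ii) and Proposition~\ref{p:examples}(iii) show that for $d\ge2$ and real-valued summands, the narrow convergence in \cite[Theorem 6.2]{BS} is in fact convergence in $W_2$. Part (i) applies to the splitting of a relative entropy, with no regularity of the potentials.

\begin{corollary}\label{c:gibbs}
Let $V_1,\dots,V_n:\R^d\to(-\infty,+\infty]$ be proper, lsc and convex, and let $V\coloneqq\sum_iV_i$ satisfy $0<\int e^{-V}dx<\infty$. Let $\tau_k\to0$ and $\sum_k\tau_k=\infty$. Then, for every $\mu_0\in\PP$, the iterates \eqref{eq:cppa} for the functionals $\sH,\int V_1\,d\mu,\dots,\int V_n\,d\mu$ converge in $W_2$ to the probability measure proportional to $e^{-V}dx$. The same holds for the laws of
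\[
X_{k+1}\coloneqq\prox_{\tau_kV_n}\circ\dots\circ\prox_{\tau_kV_1}\big(X_k+\sqrt{2\tau_k}\,G_k\big),
\]
where $X_0\in L^2$ and the $G_k$ are standard Gaussian vectors, all independent.
\end{corollary}

\begin{proof}
Up to a constant, the sum is the relative entropy with respect to the stated log-concave measure, which is its unique minimizer. This proves the first claim. The proximal mapping of $\int V_i\,d\mu$ is the push-forward by $\prox_{\tau V_i}$, so the second scheme arises by replacing the proximal step of $\sH$ with $\mu\mapsto\mu*\gamma_\tau$. This step is admissible. It satisfies \eqref{eq:evi} without the second term on the left, see \cite[\S11.2]{AGS} or \cite{DMM}, and $W_2^2(\mu,\mu*\gamma_\tau)\le2d\tau$. We omit its increment from $\Delta_k$. Since this increment tends to zero, Steps 1--3 of the previous proof apply unchanged.
\end{proof}

\section{Counterexamples}\label{sec:counter}
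Without entropy monotonicity, the previous results fail already for $N=1$. For $d/(d+2)<m<1$, let $\sH_m(\mu)\coloneqq-\int\rho^m\,dx$ be the R\'enyi entropy, where $\rho$ is the density of the absolutely continuous part of $\mu$. It is finite and lsc on $\PP$, see \cite[\S9.3]{AGS}.

\begin{thm}\label{th:counter}
In each of the following cases there is a real-valued $\sF\in\Gamma$ whose only minimizer is $\delta_0$, and such that the iterates $\mu_k=\sJ_{\tau_k}(\mu_{k-1})$ satisfy $\inf_kW_2(\mu_k,\delta_0)>0$ for every $\mu_0\ne\delta_0$ and every bounded sequence of step sizes:
\begin{enumerate}[(i)]
\item $d=1$, and $\sF$ is Lipschitz continuous;
\item $d\ge1$ and $\frac d{d+1}<m\le\frac{d+1}{d+2}$ are given, and $\sF(\nu)\le\sF(\mu)$ whenever $\nu\lecx\mu$ and $\sH_m(\nu)\le\sH_m(\mu)$.
\end{enumerate}
\end{thm}

If $\sum_k\tau_k=\infty$, these iterates are bounded and converge narrowly to $\delta_0$ by \cite[Theorem 1.1]{DNV}, so they are not relatively compact. As in the examples of Baillon \cite{Baillon} and Hundal \cite{Hundal}, they change direction while losing very little norm. We produce this behavior from a sharp inequality with no nontrivial extremal in $\PP$. Let $\sM(\mu)\coloneqq\int|x|\,d\mu(x)$.

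\begin{lemma}\label{l:N}
In case (i), let $\sN(\mu)\coloneqq\frac12\iint|x-y|\,d\mu\,d\mu$. In case (ii), let $\sN\coloneqq c\,(-\sH_m)^{1/(d\theta)}$ with $\theta\coloneqq1-m$ and a suitable $c>0$. Then:
\begin{enumerate}[(a)]
\item $\sN$ is upper semicontinuous and $\sN(D_t\mu)=t\sN(\mu)$ for $t>0$.
\item For all $\beta,\mu,\nu\in\PP$ there are $Z,X,Y$ with these laws such that $(Z,X)$ and $(Z,Y)$ are optimal and $\sN(\law(sX+tY))\ge s\sN(\mu)+t\sN(\nu)$ for all $s,t>0$.
\item $\sN(\mu)<\sM(\mu)$ for $\mu\ne\delta_0$, and $\sN/\sM$ has supremum $1$ over the measures $\mu\ne\delta_0$ with mean zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is clear. In case (i), $\sN(\mu)=\int_0^1(2u-1)Q_\mu(u)\,du$ is linear in the quantile function $Q_\mu$, so (b) holds for the quantile coupling. Equality $\sN=\sM$ forces $xy\le0$ for $\mu\otimes\mu$-almost all $(x,y)$, that is, $\mu=\delta_0$. For $(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_{-1}+\delta_1)$ we have $\sN/\sM=1-\varepsilon/2$.

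In case (ii), suppose first that the three measures in (b) have densities, with $\beta=f\,dx$. Let $P$ and $Q$ be the almost everywhere defined Hessians of the Brenier potentials from $\beta$ to $\mu$ and $\nu$. McCann's change of variables formula \cite{McCann} gives
\[
-\sH_m(\law(sX+tY))=\int f^m\det(sP+tQ)^\theta\,dx.
\]
Now (b) follows from the superadditivity of $\det^{1/d}$ and the reverse Minkowski inequality for the exponent $d\theta<1$. In general, we convolve the three measures with $\gamma_\varepsilon$, which does not decrease $\sN$ by Jensen's inequality. We then let $\varepsilon\to0$ along a subsequence and use Lemma~\ref{l:basic} and (a).

Part (c) is the Carlson--Levin inequality, see, e.g., \cite{CDDFH}; we include the short argument. Since $d+1<1/\theta\le d+2$, the probability density $\rho_*$ proportional to $(1+|x|)^{-1/\theta}$ has a finite first and an infinite second moment. Choose $c$ so that $\sN(\rho_*)=\sM(\rho_*)$. After a dilation, we may assume $\sM(\mu)=\sM(\rho_*)$. By concavity,
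\[
\int\rho^m\,dx\le\int\rho_*^m\,dx+m\int\rho_*^{-\theta}(\rho-\rho_*)\,dx\le\int\rho_*^m\,dx.
\]
Equality would force $\mu=\rho_*\,dx\notin\PP$. For the normalized restrictions of $\rho_*$ to growing centered balls, $\sN/\sM\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
\emph{Step 1: The functional.} Put $q_n\coloneqq1-2^{-n}$ for $n\ge0$. For $n\ge1$, choose $\nu_n$ with mean zero, $\sM(\nu_n)=1$ and $y_n\coloneqq\sN(\nu_n)>q_n$. Let $K_n\coloneqq2^{n+3}\|\nu_n\|$, and define on $[0,1)$
\[
\eta(p)\coloneqq\inf_{n\ge1}\Big(\frac{y_n-q_n}{1+K_n}+\dist(p,[q_{n-1},q_n])\Big),\qquad h(p)\coloneqq\exp\Big(-\int_0^p\frac{du}{\eta(u)}\Big).
\]
The function $\eta$ is positive and $1$-Lipschitz, and $\eta(p)\le1-p$. Hence $h$ decreases from $1$ to $0$, and it is convex because $h''=h(1+\eta')/\eta^2\ge0$ almost everywhere. Its tangents $h_p(y)\coloneqq h(p)+h'(p)(y-p)$ satisfy
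\begin{equation}\label{eq:tangent}
-h_p(y_n)\ge K_n\min\{h(p),h(q_{n-1})\}\quad\text{for }0\le p\le q_n.
\end{equation}
Indeed, for $p\ge q_{n-1}$ we have $-h_p(y_n)=h(p)\big((y_n-p)/\eta(p)-1\big)\ge K_nh(p)$. For smaller $p$, we use that $h_p(y_n)$ is nondecreasing in $p\le y_n$.

Let $\mathscr E\coloneqq\sM\,h(\sN/\sM)$ and $\mathscr E(\delta_0)\coloneqq0$. Equivalently,
\begin{equation}\label{eq:sup}
\mathscr E=\sup_{0\le p<1}\big(h_p(0)\,\sM+h'(p)\,\sN\big),\qquad\text{where }0<h_p(0)\le1,\quad h'(0)\le h'(p)<0.
\end{equation}
We set $\sF\coloneqq\varphi\circ\mathscr E$ with $\varphi(u)\coloneqq\int_0^u\min\{v,1\}\,dv$. By \eqref{eq:sup} and Lemma~\ref{l:N}, $\sF$ belongs to $\Gamma$ and has the property stated in (i) or (ii). Since $0<\mathscr E(\mu)\le\sM(\mu)\le\|\mu\|$ for $\mu\ne\delta_0$, its only minimizer is $\delta_0$.

\emph{Step 2: Two optimality conditions.} Because $\varphi'(0)=0$, a small dilation of $\mu_{k-1}\ne\delta_0$ is a better competitor in \eqref{eq:prox} than $\delta_0$. Thus no iterate equals $\delta_0$. Put
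\[
r_k\coloneqq\|\mu_k\|,\quad E_k\coloneqq\mathscr E(\mu_k),\quad p_k\coloneqq\frac{\sN(\mu_k)}{\sM(\mu_k)},\quad\sigma_k\coloneqq\tau_k\varphi'(E_k)>0,\quad w_k\coloneqq W_2(\mu_k,\mu_{k-1}).
\]
The sequence $(E_k)$ is nonincreasing. Take $Z,X,Y$ from Lemma~\ref{l:N}(b) with laws $\mu_{k-1},\mu_k,\nu_n$. The function $t\mapsto\varphi(tE_k)+\E|tX-Z|^2/(2\tau_k)$ is minimal at $t=1$. This gives $\E[X\cdot(Z-X)]=\sigma_kE_k$, that is,
\begin{equation}\label{eq:loss}
r_{k-1}^2-r_k^2=w_k^2+2\sigma_kE_k.
\end{equation}
Next, by \eqref{eq:sup} and Lemma~\ref{l:N}(b), as $t\downarrow0$,
\[
\mathscr E(\law(X+tY))\le(\sM(\mu_k)+t)\,h\Big(\frac{\sN(\mu_k)+ty_n}{\sM(\mu_k)+t}\Big)=E_k+t\,h_{p_k}(y_n)+o(t).
\]
Minimality of $\mu_k$ yields $\E[(X-Z)\cdot Y]\ge-\sigma_kh_{p_k}(y_n)$. Let $c_{k,n}$ be the maximum of $\E[X'\cdot Y']$ over all pairs with laws $\mu_k$ and $\nu_n$. Since $(Z,Y)$ is optimal and $\nu_n$ has mean zero, we obtain
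\begin{equation}\label{eq:correlation}
c_{k,n}-c_{k-1,n}\ge-\sigma_kh_{p_k}(y_n),\qquad0\le c_{k,n}\le r_k\|\nu_n\|.
\end{equation}

\emph{Step 3: The norm stays away from zero.} Suppose first that $\inf_kE_k/r_k>0$. As $h(p_k)\ge E_k/r_k$, there is $n$ with $p_k\le q_n$ for all $k$. By \eqref{eq:tangent} and \eqref{eq:correlation}, $c_{k,n}$ is strictly increasing in $k$. Hence $r_k\|\nu_n\|\ge c_{1,n}>0$ for $k\ge1$.

Otherwise, with $\bar\tau\coloneqq\sup_k\tau_k$, there is $j$ such that $\bar\tau E_j^2\le r_j^2/4$. From $w_k^2\le2\tau_k(\sF(\mu_{k-1})-\sF(\mu_k))$ we get $\sum_{k>j}w_k^2\le r_j^2/4$. The sets
\[
I_n\coloneqq\{k>j:\ h(q_n)<E_k/r_j\le h(q_{n-1})\},\qquad n\ge1,
\]
are intervals of integers that partition $\{k>j\}$. For $k\in I_n$ we have $h(p_k)\ge E_k/r_j$, so $p_k<q_n$, and \eqref{eq:tangent} gives $-h_{p_k}(y_n)\ge K_nE_k/r_j$. Summing \eqref{eq:correlation} over $I_n$, we find
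\[
\sum_{k\in I_n}\sigma_kE_k\le\frac{r_j^2\|\nu_n\|}{K_n}=2^{-n-3}r_j^2.
\]
Thus $2\sum_{k>j}\sigma_kE_k\le r_j^2/4$, and \eqref{eq:loss} shows that $r_k^2\ge r_j^2/2>0$ for all $k$.
\end{proof}

\end{document}
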